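# Optimal Data-Dependent Locality Sensitive Hashing For Soft Set Containment Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft set containment search, documents are ranked by their hinge distance from the query, or equivalently by dominance similarity. Roy et al. (NeurIPS 2023) proved that this similarity admits an asymmetric locality sensitive hash (ALSH) with some collision probabilities $p_1>p_2$. We determine the best exponent $\rho=\log p_1/\log p_2$ when the hash may adapt to the corpus. For normalized distance thresholds $0\le a<b<1$, it is

$$\rho^*(a,b)=\Big[\,1-\frac{2(b-a)}{\min\{\sqrt b,\,(1+a)/2\}-a}\,\Big]_+ .$$

For every corpus of $n$ vectors in dimension $K$, our construction gives query time $O(Kn^{\rho^*+\varepsilon})$, with space and preprocessing time $O(Kn^{1+\rho^*+\varepsilon})$. A matching lower bound holds for hash families with constant collision probabilities whose query hash uses $o(n)$ bits of information about the corpus. It rests on a sharp hypercontractive inequality for negatively correlated biased bits. For exact containment ($a=0$) the exponent is $[1-2\sqrt b]_+$. In comparison, reduction to the best furthest neighbor index we know of gives $[1-4b]_+$, and data-oblivious ALSH cannot beat $1-O(b)$.

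## 1 Introduction

Suppose that a query set $q$ and each document $x$ of a corpus $X$ have been encoded as vectors in $[0,T]^K$, so that containment corresponds to the coordinatewise order. The amount by which $x$ fails to contain $q$ is the **hinge distance**, and its complement is the **dominance similarity** [14]:

$$d(q,x)=\sum_{k}[q_k-x_k]_+,\qquad \mathrm{sim}(q,x)=KT-d(q,x).$$

If some document has similarity at least $S_0$ to the query, an index should return one with similarity above $cS_0$. An ALSH with exponent $\rho$ does this in time about $|X|^\rho$.

**Our goal** We want the smallest achievable $\rho$, for every $S_0$ and $c$.

**Prior work and its limitations** Theorem 3.2 of Roy et al. [14] shows that random hyperplanes applied to sampled Fourier features form an ALSH for dominance similarity. It asserts $\rho<1$ and does not address optimality. It also covers only their untrained hash, which ignores the corpus. The supermajority filters of Ahle and Knudsen [1] for Boolean set similarity ignore the corpus too, and that paper asks for data-dependent improvements.

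Two recent works adapt to the corpus in closely related problems. Andoni, Jiang and Zharkov [3] solve $(2-\delta)$-approximate orthogonal vectors and Hamming furthest neighbor search in near-linear space, with query exponents $O(\delta)$ and $O(\sqrt\delta)$. They leave optimal exponents and data-dependent lower bounds open. Hajiaghayi and Monemizadeh [10] obtain the exponent $2/C^2-1$ for $C$-approximate Euclidean furthest neighbor search. By the reduction in Section 2.2, this yields the exponent $[4c-3]_+$ for our problem. We know of no better earlier bound.

### 1.1 Our contributions

Put $a=1-S_0/(KT)$ and $b=1-cS_0/(KT)$, so that $c=(1-b)/(1-a)$. The exponent in the abstract is then

$$\rho^*(a,b)=\begin{cases}\dfrac{\sqrt b-2b+a}{\sqrt b-a}&\text{if }2\sqrt b\le 1+a\quad\text{(Regime I)},\\[2mm] [4c-3]_+&\text{otherwise}\quad\text{(Regime II)}.\end{cases}\tag{1}$$

**An ALSH with exponent $\rho^*+\varepsilon$** Our construction, HINGEHASH, works for every corpus and can be sampled in linear time (Theorem 3.4). It also gives a time–space trade-off (Theorem 3.5). The exponent is strictly below $4c-3$ whenever $2\sqrt b<1+a$. This includes every case with $b<1/4$.

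**A matching lower bound** In both regimes, $\rho^*$ is optimal even for data-dependent hashing, provided the query hash cannot memorize the corpus (Theorem 4.2). In particular, the optimal exponent is zero exactly when $c\le3/4$.

**A provable benefit from using the corpus** Every data-oblivious ALSH in high dimension has $1-\rho=O(1-c)$ (Proposition 4.3). For $a=0$, adapting to the corpus therefore raises $1-\rho$ from $\Theta(b)$ to $2\sqrt b$.

| Method ($a=0$, $b\le 1/4$) | Exponent | $b=0.01$ | $b=0.04$ | $b=0.16$ |
|---|---|---|---|---|
| Fourier features [14] | some $\rho<1$ | – | – | – |
| Reduction to near neighbors [5] | $(1-2b)/(1+2b)$ | 0.961 | 0.852 | 0.515 |
| Reduction to furthest neighbors [10] | $1-4b$ | 0.96 | 0.84 | 0.36 |
| HINGEHASH | $1-2\sqrt b$ | **0.80** | **0.60** | **0.20** |

## 2 Preliminaries

**Notation** The corpus is a list of $n$ items, possibly with repetitions. An item $x$ is *near* $q$ if $d(q,x)\le aKT$, *far* if $d(q,x)\ge bKT$, and *acceptable* if it is not far. The thresholds $0\le a<b<1$ are fixed. Constants in resource bounds may depend on them and on the parameters $\varepsilon,\lambda$ below, but not on $n$, $K$ or $T$. Real arithmetic and Gaussian sampling have unit cost.

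The box $[0,T]^K$ covers the setting of [14], where $\|q-x\|_\infty<T$ for all pairs. To see this, translate each coordinate so that its infimum over documents is $0$, and clip all vectors to $[0,T]$. Hinge distances do not change.

Write $\sigma=\min\{\sqrt b,(1+a)/2\}$. Then $\rho^*>0$ exactly when $\sigma-2b+a>0$, and this holds exactly when $c>3/4$. Indeed, $\sigma-2b+a\le(1-a)(4c-3)/2$, with equality in Regime II. In Regime I, $\sqrt b-2b+a$ is positive for $b<1/4$, equals $a$ for $b=1/4$, and is at least $(2\sqrt b-1)(1-\sqrt b)>0$ for $b>1/4$. For $c>3/4$ we define

$$\alpha=\frac{b-a}{\sigma-b}\in(0,1),\qquad\text{so that}\qquad\rho^*=\frac{1-\alpha}{1+\alpha}.\tag{2}$$

### 2.1 Locality sensitive hashing

**Definition 2.1** (Oblivious ALSH, as in [14]). A random pair $(g,h)$ of maps $[0,T]^K\to\mathbb N$ is an $(S_0,cS_0,p_1,p_2)$-ALSH if $\Pr[g(q)=h(x)]$ is at least $p_1$ for near pairs and at most $p_2$ for far pairs.

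Call a query *$\tau$-selective* for $X$ if at most $\tau n$ items are acceptable. Any other query can be answered by sampling $O(1/\tau)$ items, so only selective queries need hashing.

**Definition 2.2** (Data-dependent ALSH). A random pair $g:[0,T]^K\to\mathbb N$, $h:X\to\mathbb N$ is an $(S_0,cS_0,p_1,p_2,\tau)$-ALSH for $X$ if every $\tau$-selective query $q$ satisfies:

- $\Pr[g(q)=h(x)]\ge p_1$ for every near $x\in X$;
- $\mathbb E\,|\{x\in X:h(x)=g(q)\}|\le p_2n$.

A *scheme* provides such a pair for every corpus. It uses $N_{\rm adv}$ *bits of advice* if $g$ is determined by a random seed independent of $X$, together with a string of $N_{\rm adv}$ bits. The string may depend on $X$, the seed and further randomness. The map $h$ is unrestricted.

A bound on advice is needed, since otherwise $g(q)$ could simply name the answer. This restriction follows Andoni and Razenshteyn [6]. An oblivious ALSH satisfies Definition 2.2 with no advice and with $p_2+\tau$ in place of $p_2$.

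### 2.2 Problem statement

We preprocess $X$ so that, for any fixed query that has a near item, we return an acceptable item with probability at least $1/2$.

**Where do existing methods lose?** For Boolean data with $T=1$, let $z=q$, $y=\mathbf 1-x$ and $W=(\|z\|_1+\|y\|_1)/K$. Then $\|z-y\|_1=WK-2d(q,x)$. After grouping items by weight, our problem becomes furthest neighbor search with approximation $C=(W-2a)/(W-2b)$. The exponent of [10] reads $2/C-1$ in Hamming space. At the largest weight that a near pair can have, $W=1+a$, it equals $4c-3$. Similarly, near neighbor search on $\|q-x\|_1$ has its worst case at $W=2b$, which gives the second row of the table.

Both reductions give all coordinates the same weight. In Regime I we do better by weighting each coordinate according to the corpus, with reciprocal weights for queries and documents.

## 3 HINGEHASH: An optimal ALSH for hinge distance search

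**Overview of our approach** We first write hinge distance as an inner product of bit vectors. Next we define features relative to a center $v$. If the corpus is well spread around $v$, a near pair has cosine at least about $\alpha$, while most items have cosine at most about $0$. Finally, we alternate Gaussian filtering with moves of the center, and show that only a constant number of moves can occur. We assume $c>3/4$ until Theorem 3.4.

### 3.1 From hinge distance to bit vectors

Fix an integer $M$ and let $D=KM$. On $\mathbb R^D$ we use the normalized inner product $\langle f,f'\rangle=\frac1D\sum_if_if'_i$ and its norm $\|\cdot\|$. Encode $q$ and $x$ in unary:

$$z_{k,j}=\mathbf 1[q_k>jT/M],\qquad y_{k,j}=\mathbf 1[x_k\le jT/M],\qquad 0\le j<M.$$

The sum $\sum_jz_{k,j}y_{k,j}$ counts the grid points in $[x_k,q_k)$. Hence

$$\big|\langle z,y\rangle-d(q,x)/(KT)\big|\le1/M.\tag{3}$$

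This error only perturbs the thresholds. We therefore describe the construction for bit vectors, where near means $\langle z,y\rangle\le a$ and far means $\langle z,y\rangle\ge b$. Appendix C.3 accounts for the perturbation.

### 3.2 Design of corpus-adapted features

Let $s=\sqrt b$. For a center $v\in[0,1]^D$, define weights $\omega$ and offsets $u$ coordinatewise:

$$\text{Regime I: }\ \omega=2s+\frac{1-2s}{s}\,v,\quad u=\frac s\omega;\qquad\qquad\text{Regime II: }\ \omega=1,\quad u=v.$$

The query and document features are

$$\Psi_v(z)=\sqrt\omega\,(u-z),\qquad\Phi_v(y)=\frac{y-v}{\sqrt\omega}.$$

Fix an accuracy $0<\zeta<\alpha/2$, and set

$$\eta=\frac{\zeta s(b-a)}8,\qquad\kappa=\frac{(b-a)\sqrt s}3,\qquad\delta=\frac{\eta^2}2,\qquad w=\frac{s(1-2v)}\omega .$$

Call $y$ *balanced* at $v$ if $|\langle u,y-v\rangle|\le\eta$ and $\langle w,y-v\rangle\le\eta$.

**Proposition 3.1.** (Proven in Appendix C.1) We have $\|u\|,\|w\|\le1$. For every $z\in\{0,1\}^D$:

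1. If $y\in\{0,1\}^D$ is near and balanced, and $\langle z,v\rangle\ge b-\eta$, then $\Psi_v(z)\ne0$, $\|\Phi_v(y)\|\ge\kappa$ and $\cos(\Psi_v(z),\Phi_v(y))\ge\alpha-\zeta$.
2. If $\Psi_v(z)\neq0$, there is a vector $e=e(z,v)$ with $\|e\|\le1$ such that every $y$ with $\|\Phi_v(y)\|\ge\kappa$ and $\langle e,y-v\rangle<\eta$ has $\cos(\Psi_v(z),\Phi_v(y))\le\zeta$.

### 3.3 Data-driven filters and hashcodes

The vector $e(z,v)$ is unknown during preprocessing. Random corpus items can stand in for it. Say that a vector $e'$ *captures* $y$ if $\langle e',y-v\rangle>\delta$.

**Proposition 3.2.** (Proven in Appendix C.2) Let $B$ be a nonempty set of items, and draw pivots $y_1,\dots,y_m$ independently and uniformly from $B$. Fix $e$ with $\|e\|\le1$. The expected number of $y\in B$ that satisfy $\langle e,y-v\rangle\ge\eta$ and are captured by none of the $y_i-v$ is at most $2|B|/(\eta^2m)$.

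Fix a trade-off parameter $\lambda\in[\alpha,1/\alpha]$, a threshold $r>0$ and an integer $L$. For standard Gaussians $G_1,G_2$ with correlation $t$, let $\pi(t)=\Pr[G_1\ge\lambda r,\ G_2\ge r]$. Set

$$\pi_1=\pi(\alpha-\zeta),\qquad\theta=\pi(\zeta),\qquad m=\lceil4/(\eta^2\theta)\rceil .$$

Algorithm 1 samples a *filter*, that is, a set $A$ of queries together with a set $B$ of items. The set $A$ is stored as a list of tests.

---

**Algorithm 1** Sampling one HINGEHASH filter

Start with $A=\{0,1\}^D$, $B=X$, $v=0$ and $j=0$. While $j<L$:

1. If $B=\emptyset$, return $(\emptyset,\emptyset)$.
2. Draw $m$ pivots from $B$. Let $e_1,\dots,e_{m+3}$ be $y_1-v,\dots,y_m-v,\ u,\ -u,\ w$. Let $B_i$ be the set of items of $B$ captured by $e_i$, and let $R=B\setminus\bigcup_iB_i$.
3. Toss a fair coin. On heads, **move**: pick $i$ uniformly from $\{1,\dots,m+3\}$, set $B\leftarrow B_i$, and replace $v$ by $v+\delta e_i$ clipped to $[0,1]^D$.
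4. On tails, set $j\leftarrow j+1$ and do one of the following.
   - If $|R|\le\theta|B|+\theta^Ln$, **pass**: with probability $\pi_1$ set $B\leftarrow R$, and otherwise return $(\emptyset,\emptyset)$.
   - Otherwise, **cut**: draw $\Gamma\sim\mathcal N(0,D\cdot I_D)$ and set
   $$A\leftarrow\{z\in A:\Psi_v(z)\ne0,\ \langle\Gamma,\Psi_v(z)\rangle\ge\lambda r\|\Psi_v(z)\|\},$$
   $$B\leftarrow\{y\in R:\|\Phi_v(y)\|\ge\kappa,\ \langle\Gamma,\Phi_v(y)\rangle\ge r\|\Phi_v(y)\|\}.$$

Return $(A,B)$.

---

The scaling of $\Gamma$ makes $\langle\Gamma,f\rangle$ a standard Gaussian when $\|f\|=1$. Define

$$\rho_q=\frac{(1-\alpha\lambda)^2}{1-\alpha^2},\qquad\rho_x=\frac{(\lambda-\alpha)^2}{1-\alpha^2}.$$

Both equal $\rho^*$ at $\lambda=1$.

**Proposition 3.3.** (Proven in Appendix C.3) Let $c>3/4$, $\lambda\in[\alpha,1/\alpha]$ and $\varepsilon>0$. There are positive constants $\tau,P_q,P_x,P_1,P_2$ with $P_1\le\min\{P_q,P_x\}$, $P_2<P_q\le1/8$ and

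$$\frac{\ln(16P_q/P_1)}{\ln(P_q/P_2)}\le\rho_q+\varepsilon,\qquad\frac{\ln(16P_x/P_1)}{\ln(P_q/P_2)}\le\rho_x+\varepsilon,\tag{4}$$

such that every corpus in $[0,T]^K$ has a random filter $(A,B)$ with these properties:

- **(F1)** $\Pr[q\in A]\le P_q$ for every query, and $\Pr[x\in B]\le P_x$ for every item.
- **(F2)** $\mathbb E\big[\mathbf 1[q\in A]\,|B|\big]\le P_2n$ for every query.
- **(F3)** $\Pr[q\in A,\ x\in B]\ge P_1$ whenever $q$ is $\tau$-selective and $x$ is near.

Sampling takes time $O(Kn)$. The set $A$ occupies $O(K)$ words, uses $O(K)$ bits of advice, and supports membership tests in time $O(K)$.

**Theorem 3.4.** (Proven in Appendix C.4) For all $0\le a<b<1$ and $\varepsilon>0$, there are constants $p_1>p_2>0$ and $\tau>0$ with

$$\frac{\log p_1}{\log p_2}\le\rho^*(a,b)+\varepsilon$$

such that every corpus in $[0,T]^K$ has an $(S_0,cS_0,p_1,p_2,\tau)$-ALSH. The pair $(g,h)$ can be sampled in time $O(Kn)$. The map $g$ uses $O(K)$ bits of advice and can be evaluated in time $O(K)$.

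**Theorem 3.5.** (Proven in Appendix C.5) Let $c>3/4$, $\lambda\in[\alpha,1/\alpha]$ and $\varepsilon>0$. The problem of Section 2.2 has an index with expected query time $O(Kn^{\rho_q+\varepsilon})$, and expected space and preprocessing time $O(Kn^{1+\rho_x+\varepsilon})$. For $c\le3/4$ the same holds with $\rho_q=\rho_x=0$.

For example, $\lambda=\alpha$ gives space $O(Kn^{1+\varepsilon})$ with $\rho_q=1-\alpha^2\le4\rho^*$.

## 4 Lower bounds

### 4.1 Optimality among data-dependent hashes

In the hard instances, the bits $z_k$ and $y_k$ of a near pair are biased and negatively correlated. For positively correlated bits, bias weakens hypercontractivity. For negatively correlated bits with equal means, the symmetric inequality turns out to hold with the same exponent as for unbiased bits.

**Proposition 4.1.** (Proven in Appendix C.6) Let $(Z_k,Y_k)$ be finitely many independent copies of a pair of bits with common mean $\mu\in(0,1)$ and correlation $-\alpha\in(-1,0)$. For all nonnegative functions $f_1,f_2$,

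$$\mathbb E[f_1(Z)f_2(Y)]\le\|f_1(Z)\|_{1+\alpha}\,\|f_2(Y)\|_{1+\alpha}.$$

**Theorem 4.2.** (Proven in Appendix C.7) Fix $a,b$ with $c>3/4$, and let $0<\varepsilon<\rho^*(a,b)$. There is $\gamma>0$ such that the following holds for all large $K$ and all $n$ and $\tau\le 1$ with $\tau n\ge2$. If a scheme with $N_{\rm adv}$ bits of advice provides an $(S_0,cS_0,p_1,p_2,\tau)$-ALSH for every corpus of $n$ items in $\{0,T\}^K$, then

$$p_1\le(p_2+\xi)^{\rho^*(a,b)-\varepsilon}+\xi+\sqrt{N_{\rm adv}/n},\qquad\xi=e^{-\gamma K}/\tau.$$

Keep $p_1,p_2,\tau$ constant, and let $K,n\to\infty$ with $N_{\rm adv}=o(n)$. The theorem gives $\log p_1/\log p_2\ge\rho^*(a,b)$. The scheme of Theorem 3.4 meets these conditions when $K=o(n)$, so the two bounds match in the same model.

### 4.2 Data-driven versus data-oblivious hashing

**Proposition 4.3.** (Proven in Appendix C.8) There is an absolute constant $C$ such that every oblivious $(S_0,cS_0,p_1,p_2)$-ALSH with $0<p_2<p_1$ and $S_0/T\ge C\big(\log_2(1/p_2)+1/(1-c)\big)$ has $\rho\ge1-C(1-c)$. Conversely, if $b\le1/2$, some oblivious ALSH has $\rho\le1-(1-c)/\ln4$.

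Thus, for $a=0$ and small $b$, the exponent $\rho^*$ is out of reach under Definition 2.1.

## 5 Conclusion

The optimal data-dependent ALSH exponent for dominance similarity is given by (1). Recentering and reweighting let us hash any corpus as well as a random Boolean corpus, and Proposition 4.1 determines how well that corpus can be hashed. We leave open the optimal trade-off away from $\lambda=1$, and the exact oblivious exponent.

## References

[1] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. FOCS 2020.

[2] A. Andoni, S. Jiang and O. Weinstein. A framework for building data structures from communication protocols. STOC 2025.

[3] A. Andoni, S. Jiang and S. Zharkov. Approximate orthogonal vectors and diameter via regularity lemma. STOC 2026. arXiv:2612.23332.

[4] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

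[5] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.

[6] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.

[7] L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. FOCS 1986.

[8] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.

[9] A. Gionis, P. Indyk and R. Motwani. Similarity search in high dimensions via hashing. VLDB 1999.

[10] M. Hajiaghayi and M. Monemizadeh. Finding the farthest in high dimensions: Dynamic diameter and farthest-neighbor search. arXiv:2611.17050, 2026.

[11] H. Klauck. A strong direct product theorem for disjointness. STOC 2010. arXiv:0908.2940.

[12] R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.

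[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] I. Roy, R. Agarwal, S. Chakrabarti, A. Dasgupta and A. De. Locality sensitive hashing in Fourier frequency domain for soft set containment search. NeurIPS 2023.

[15] D. Singer. Stable orbits and bifurcation of maps of the interval. SIAM J. Appl. Math., 1978.

# Appendix

## A Limitations of our work

**(1)** The hidden constants are very large, and we make no claim about practical speed.

**(2)** The thresholds $a,b$ are constants, and queries must be independent of the randomness of the index.

**(3)** The lower bounds concern hash families. They do not apply to arbitrary data structures.

## B Further discussion on related work

**Data-dependent hashing** Recentering on dense clusters, and locating such clusters through data points, are ideas of Andoni and Razenshteyn [5]. Gaussian filters with two thresholds, and the resulting trade-off curve, come from [4, 8]. The unary encoding is standard [9]. The main new ingredient of our upper bound is the Regime I feature map and its analysis. As a bound for data structures, the Regime II exponent already follows from [10].

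**Set disjointness** The square-root saving parallels the protocol of Babai, Frankl and Simon [7] for disjointness under product distributions. Andoni, Jiang and Weinstein [2] use such protocols for exact partial match. In dimension $C\log n$ they obtain the query exponent $1-1/O(C\log^2C)$. Building on [1], they also prove a lower bound of $1-O(1/\sqrt C)$ for oblivious list-of-points structures.

**Lower bounds** The use of random instances and hypercontractivity follows [12, 6, 4, 1]. The recursion in our proof of Proposition 4.1 is the one familiar from antiferromagnetic two-spin systems on trees. We analyze it with the negative Schwarzian method from interval dynamics [15]. The lower bound in Proposition 4.3 is a consequence of a lemma of Klauck [11].

## C Proofs of the technical results

### C.1 Proof of Proposition 3.1

In Regime I, coordinatewise,

$$s\omega=2s^2+(1-2s)v=s^2+v(1-v)+(v-s)^2.\tag{5}$$

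The last expression is at least $s^2$. The middle one is affine in $v$ and is at most $2$ at $v=0$ and $v=1$. So in both regimes $s\le\omega\le2/s$, $0\le u\le1$ and $|w|\le1$. Write $\Psi=\Psi_v(z)$ and $\Phi=\Phi_v(y)$. It follows that $\|u\|,\|w\|\le1$ and $\|\Psi\|^2\le2/s$.

**Part 1** Put $\beta=\langle z,v\rangle$ and $E=\|\Psi\|^2+\|\Phi\|^2$. Then

$$\langle\Psi,\Phi\rangle=\beta-\langle z,y\rangle+\langle u,y-v\rangle\ge\beta-a-\eta\ge(b-a)/2.\tag{6}$$

Hence $\Psi\ne0$, $\|\Phi\|\ge\frac{b-a}2\sqrt{s/2}\ge\kappa$, and $E\ge2\langle\Psi,\Phi\rangle\ge b-a$.

We next bound $E$ from above. In Regime I, since $z$ and $y$ are Boolean,

$$\omega(u-z)^2=\frac{s^2}\omega+\frac{1-2s}s\,zv,\qquad\frac{(y-v)^2}\omega=\frac{v(1-v)}\omega+\frac{w(y-v)}s.$$

By (5), $(s^2+v(1-v))/\omega\le s$. Averaging over coordinates gives $E\le s+\frac{1-2s}s\beta+\eta/s$.

In Regime II,

$$(v-z)^2+(y-v)^2=z+y-2zv-2u(y-v).$$

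Since $z+y\le1+zy$, we get $E\le1+a-2\beta+2\eta$.

In both cases $E\le\ell(\beta)+2\eta/s$, where $\ell(\beta)=s+\frac{1-2s}s\beta$ in Regime I and $\ell(\beta)=1+a-2\beta$ in Regime II. In both cases $\ell(b)=2(\sigma-b)$. By (2), the affine function $2(\beta-a)-\alpha\ell(\beta)$ vanishes at $\beta=b$.

Its slope lies in $[1,4]$. In Regime II the slope is $2+2\alpha$. In Regime I it is $2-\alpha(1-2s)/s$, and we use $\alpha\le s/(1-s)$, $\alpha<1$ and $(1-2s)/s>-1$. Since $\beta\ge b-\eta$, the function is at least $-4\eta$. Together with (6), this gives

$$2\langle\Psi,\Phi\rangle-\alpha E\ge-4\eta-2\eta-2\eta/s\ge-8\eta/s.$$

Therefore

$$\cos(\Psi,\Phi)\ge\frac{2\langle\Psi,\Phi\rangle}E\ge\alpha-\frac{8\eta}{s(b-a)}=\alpha-\zeta .$$

**Part 2** Take $e=\sqrt{s/\omega}\;\Psi/\|\Psi\|$. Then $\|e\|\le1$ and $\langle e,y-v\rangle=\sqrt s\,\|\Phi\|\cos(\Psi,\Phi)$. Under the stated conditions, the cosine is below $\eta/(\sqrt s\,\kappa)=3\zeta/8$. ∎

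### C.2 Proof of Proposition 3.2

Let $S=\{y\in B:\langle e,y-v\rangle\ge\eta\}$. Join two distinct items $y,y'\in S$ if $\langle y-v,y'-v\rangle>\delta$. For an independent set $I$ of size $k$,

$$k^2\eta^2\le\Big\|\sum_{y\in I}(y-v)\Big\|^2\le k+k^2\eta^2/2,$$

so $k\le2/\eta^2$. The Caro–Wei bound states that every graph has an independent set of size at least $\sum_y1/N_y$, where $N_y=1+\deg y$. Hence $\sum_{y\in S}1/N_y\le2/\eta^2$.

An item $y\in S$ is captured if one of its neighbors is a pivot. It is also captured if it is itself a pivot, because $\|y-v\|^2\ge\eta^2>\delta$. So it escapes with probability at most $(1-N_y/|B|)^m\le|B|/(mN_y)$. Summing over $S$ proves the claim. ∎

### C.3 Proof of Proposition 3.3

We first treat bit vectors. Let $\pi_q=\Pr[G_1\ge\lambda r]$ and $\pi_x=\Pr[G_2\ge r]$, so that $\pi_1\le\min\{\pi_q,\pi_x\}$. We use two standard Gaussian facts. First, $\pi(t)$ is nondecreasing in $t$ (Slepian's inequality). Second, for fixed $0\le t<\min\{\lambda,1/\lambda\}$ and $r\to\infty$,

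$$\frac{-\ln\pi_q}{r^2/2}\to\lambda^2,\qquad\frac{-\ln\pi_x}{r^2/2}\to1,\qquad\frac{-\ln\pi(t)}{r^2/2}\to I(t):=\frac{1+\lambda^2-2t\lambda}{1-t^2}.\tag{7}$$

Take $r$ large enough that $\theta\le1/4$. Put $J=\lfloor\delta^{-2}\rfloor$, $\tau=\theta^L/2$ and

$$P_q=\pi_q^L,\qquad P_x=\pi_x^L,\qquad P_2=2(2\theta)^L,\qquad P_1=(\pi_1/4)^L(4m+12)^{-J}.$$

**Number of moves** If $y$ survives a move along $e_i$, then

$$\|y-v-\delta e_i\|^2\le\|y-v\|^2-2\delta^2+\delta^2.$$

Clipping does not increase the distance to $y$, and initially $\|y-v\|^2\le1$. So no item survives more than $J$ moves, and the algorithm stops after $O(1)$ iterations. This gives the time and space bounds.

Let the seed contain the coins, the indices $i$ and the Gaussian vectors. Given the seed, $A$ is determined by the pivots and the outcomes of the size tests in steps 1 and 4. These take $O(D)$ bits.

**Proof of (F1)** Call an iteration *counted* if its coin shows tails. A nonempty output requires $L$ counted iterations. Conditionally on the past, a query survives each of them with probability at most $\pi_q$, and an item with probability at most $\pi_x$.

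**Proof of (F2)** Fix $z$. Let $W_j$ be the expectation of $\mathbf 1[z\in A]\,|B|$ just after the $j$th counted iteration. The value is $0$ if the algorithm has already returned the empty filter. We have $W_0=n$, and moves cannot increase the value.

Condition on a state with $z\in A$, and on the next coin showing tails. The pivots are still independent and uniform. If $\Psi_v(z)\ne0$, let $S=\{y\in B:\langle e(z,v),y-v\rangle\ge\eta\}$. Otherwise let $S=\emptyset$. By Proposition 3.2 and the choice of $m$, $\mathbb E|S\cap R|\le\theta|B|/2$.

After a pass, the value is at most $\theta|B|+\theta^Ln$. After a cut, its expectation over $\Gamma$ is at most $\theta|B|+|S\cap R|$, by Proposition 3.1(2) and the monotonicity of $\pi$. Hence $W_{j+1}\le2\theta W_j+\theta^Ln$, and

$$W_L\le(2\theta)^Ln+2\theta^Ln\le P_2n.$$

**Proof of (F3)** Let $z$ be $\tau$-selective and let $y$ be near. Consider a state with $z\in A$, $y\in B$ and $j<L$. Call the pivots *good* if $\langle z,v\rangle\ge b-\eta$ or $|R|\le\theta|B|+\theta^Ln$.

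The pivots are good with probability at least $1/2$. To see this, suppose $\langle z,v\rangle<b-\eta$. Then every far item $y'$ has $\langle z,y'-v\rangle>\eta$. Proposition 3.2 with $e=z$ gives

$$\mathbb E|R|\le\tau n+\theta|B|/2=(\theta|B|+\theta^Ln)/2,$$

and Markov's inequality applies.

Fix good pivots. There are two cases.

- If $y\in B_i$ for some $i$, then with probability at least $1/(2m+6)$ the algorithm makes a move that keeps $z$ and $y$.
- If $y\in R$, then $y$ is balanced, because $\delta\le\eta$. A pass keeps both $z$ and $y$ with probability $\pi_1$. A cut can occur only if $\langle z,v\rangle\ge b-\eta$, and then it keeps both with probability at least $\pi_1$, by Proposition 3.1(1). So with probability at least $\pi_1/2$, the iteration is counted and keeps both.

Suppose that $k$ moves have been made, where necessarily $k\le J$. Backward induction on $j+k$ shows that $z$ and $y$ both survive to the end with probability at least $(\pi_1/4)^{L-j}(4m+12)^{-(J-k)}$. At the initial state this equals $P_1$.

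**Choice of parameters** Put $U=Lr^2/2$. Neither $m$ nor $J$ depends on $L$. Let $L\to\infty$, then $r\to\infty$, then $\zeta\to0$. By (7),

$$\frac{\ln(P_q/P_2)}U\to I(0)-\lambda^2=1,$$

$$\frac{\ln(16P_q/P_1)}U\to I(\alpha)-\lambda^2=\rho_q,\qquad\frac{\ln(16P_x/P_1)}U\to I(\alpha)-1=\rho_x .$$

So suitable constants $\zeta,r,L$ satisfy $P_2<P_q\le1/8$, and satisfy (4) with $\varepsilon/2$ in place of $\varepsilon$.

**Real vectors** Apply the above to the unary encodings, with thresholds $a'=a+1/M$ and $b'=b-1/M$. Use the point of $[\alpha',1/\alpha']$ closest to $\lambda$, where $\alpha'$ is given by (2) for $a',b'$. By (3), near pairs remain near, far pairs remain far, and selective queries remain selective. The exponents are continuous in $(a,b,\lambda)$, so a large constant $M$ changes them by at most $\varepsilon/2$. ∎

### C.4 Proof of Theorem 3.4

We may assume $\rho^*+\varepsilon<1$. Suppose first that $c>3/4$. Apply Proposition 3.3 with $\lambda=1$. Its proof gives $P_q=P_x=:P$.

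Draw $N=\lfloor1/(4P)\rfloor\ge1/(8P)$ independent filters $(A_i,B_i)$. Let $g(q)$ be the least $i$ with $q\in A_i$, or $0$ if there is none. Let $h(x)$ be the least $i$ with $x\in B_i$, or $N+1$ if there is none. For a selective query and a near item, (F1) and (F3) give

$$\Pr[g(q)=h(x)]\ge\sum_{i=1}^N(1-2P)^{i-1}P_1\ge\frac{NP_1}2\ge\frac{P_1}{16P}=:p_1.$$

By (F2), the expected fraction of items that collide with $q$ is at most $NP_2\le P_2/P=:p_2$. Now (4) gives the exponent. The resource bounds follow because $N$ is a constant.

If $c\le3/4$, replace $b$ by a number $b'$ slightly below $(1+3a)/4\le b$. The corresponding $c'$ is slightly above $3/4$, so $\rho^*(a,b')\le4c'-3$ is as small as we wish. A query that is selective for $b$ is also selective for $b'$. So the first case applies. ∎

### C.5 Proof of Theorem 3.5

The case $c\le3/4$ reduces to the case $c>3/4$, $\lambda=1$ as in C.4. So let $c>3/4$, and use the constants of Proposition 3.3. Put

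$$N=\lceil2/P_1\rceil\le3/P_1,\qquad H=\lceil\ln n/\ln(P_q/P_2)\rceil.$$

**The index** We build a tree whose root holds $X$. A node at depth less than $H$ that holds $X'$ stores $\lceil1/\tau\rceil$ independent uniform samples from $X'$. It also stores $N$ independent filters built for $X'$. Each filter $(A,B)$ with $B\neq\emptyset$ has a child that holds $B$. Nodes at depth $H$ store their items.

At an internal node, a query checks the samples and enters every child whose set $A$ contains it. At a leaf, it checks all items. It returns any acceptable item that it finds.

**Correctness** We show by induction from the leaves that a search from a node holding a near item succeeds with probability at least $1/2$. This is clear at a leaf. If the query is not $\tau$-selective for $X'$, some sample is acceptable with probability at least $1-1/e$. If it is selective, then by (F3) each filter independently leads to success with probability at least $P_1/2$. At least one does so with probability at least $1-(1-P_1/2)^N\ge1-1/e$.

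**Cost** By (F1), the query visits at most $(NP_q)^j$ nodes at depth $j$ in expectation. The nodes at that depth hold at most $n(NP_x)^j$ items in expectation. By (F2), the expected number of items checked at leaves is at most $n(NP_2)^H\le(NP_q)^H$.

Since $NP_q,NP_x\ge2$, the sums over $j$ are dominated by their last terms. The query time is therefore $O(K(NP_q)^H)$, and the space and preprocessing time are $O(Kn(NP_x)^H)$. Inequality (4) turns these into the stated bounds. ∎

### C.6 Proof of Proposition 4.1

**One coordinate** By flipping both bits if necessary, assume $\mu\le1/2$. The law of $(Z,Y)$ is symmetric, and

$$\mu_0:=\Pr[Y=1\mid Z=0]=(1+\alpha)\mu\in(0,1),\qquad\mu_1:=\Pr[Y=1\mid Z=1]=\mu_0-\alpha\in[0,1).$$

By compactness, $\mathbb E[f_1(Z)f_2(Y)]$ attains a maximum over nonnegative $f_1,f_2$ of unit $(1+\alpha)$-norm. At a maximizer, the equality case of Hölder's inequality gives

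$$f_1^{\alpha}\propto\mathbb E[f_2(Y)\mid Z=\cdot\,],\qquad f_2^{\alpha}\propto\mathbb E[f_1(Z)\mid Y=\cdot\,].$$

Since $0<\mu_0<1$, both $f_1(0)$ and $f_2(0)$ are positive. Since $\mu_1<1$, so are $f_1(1)$ and $f_2(1)$. The ratios $t_i=f_i(1)/f_i(0)\in(0,\infty)$ therefore satisfy $t_1=F(t_2)$ and $t_2=F(t_1)$, where

$$F(t)=\Big(\frac{1-\mu_1+\mu_1t}{1-\mu_0+\mu_0t}\Big)^{1/\alpha}.$$

We show that $Q=F\circ F$ has no fixed point in $(0,\infty)$ other than $1$. We have $F'<0$, $F(1)=1$ and $F'(1)=(\mu_1-\mu_0)/\alpha=-1$. Hence $Q'>0$, $Q(1)=Q'(1)=1$, and

$$Q''(1)=F''(1)\big(F'(1)^2+F'(1)\big)=0.$$

The Schwarzian derivative $\mathcal S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$ obeys the chain rule

$$\mathcal S(\phi\circ\psi)=(\mathcal S\phi\circ\psi)\,\psi'^2+\mathcal S\psi.$$

It vanishes on Möbius maps. On $t\mapsto t^{1/\alpha}$ it equals $(1-\alpha^{-2})/(2t^2)<0$. So $\mathcal SF<0$ and $\mathcal SQ<0$. It follows that

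$$\big((Q')^{-1/2}\big)''=-\tfrac12(Q')^{-1/2}\,\mathcal SQ>0.$$

Thus $(Q')^{-1/2}$ is strictly convex, with value $1$ and derivative $0$ at $t=1$. Hence $Q'(t)<1$ for all $t\ne1$, and $Q(t)-t$ is strictly decreasing. We conclude that $t_1=t_2=1$. The maximizers are constant, and the maximum is $1$.

**Many coordinates** We use the standard two-function induction [13]. Condition on the last pair $(Z_k,Y_k)$ and apply the induction hypothesis to the other pairs. Then apply the one-coordinate inequality to the functions $z\mapsto\|f_1(\cdot,z)\|_{1+\alpha}$ and $y\mapsto\|f_2(\cdot,y)\|_{1+\alpha}$. ∎

### C.7 Proof of Theorem 4.2

**The hard distribution** Choose $b'>b$ and $0\le a'\le a$, with $a'<a$ unless $a=0$. Take them close enough to $b$ and $a$ that $c'=(1-b')/(1-a')>3/4$ and $\rho:=\rho^*(a',b')\ge\rho^*(a,b)-\varepsilon$. We define $(Z,Y)\in\{0,1\}^K\times\{0,1\}^K$ with independent coordinates.

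- In Regime I for $(a',b')$, each pair of bits has common mean $\mu=\sqrt{b'}$ and $\Pr[Z_k=Y_k=1]=a'$. This is a distribution because $a'\le\mu$ and $1-2\mu+a'\ge0$. Its correlation is $-(b'-a')/(\sqrt{b'}-b')$.
- In Regime II, let $\mu=2c'-1$ and $\chi=(1-a')/(2-2\mu)$. The inequality $\chi<1$ is equivalent to $(1+a')^2<4b'$, so it holds. On $\lfloor\chi K\rfloor$ coordinates, the bits have common mean $\mu$ and $\Pr[Z_k=Y_k=0]=0$. Their correlation is $-(1-\mu)/\mu$. On the remaining coordinates, $Z_k=Y_k=1$.

In both cases, the correlation $-\alpha'$ of the nonconstant bits satisfies $(1-\alpha')/(1+\alpha')=\rho$.

Set $q=TZ$ and $x=T(\mathbf 1-Y)$, so that $d(q,x)=T\sum_kZ_kY_k$. The mean of $d(q,x)/(KT)$ is $a'+O(1/K)$. If $q$ and $x$ are instead drawn independently from their marginals, the mean is $b'+O(1/K)$. In Regime II these facts follow from $2\chi(1-\mu)=1-a'$ and $\chi(1-\mu^2)=1-b'$.

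By Hoeffding's inequality, there is $\gamma>0$ with the following property for large $K$. A correlated pair is near, and an independent pair is far, each except with probability $e^{-2\gamma K}$. (If $a=0$, we are in Regime I and a correlated pair is always near.)

Draw $n$ independent correlated pairs $(q_i,x_i)$, and run the scheme on $X=(x_i)$. Let $I$ be a uniform index. Let $q'$ be a further query with the same marginal, independent of everything else.

For $q_I$ or $q'$ to be nonselective, at least $\tau n-1\ge\tau n/2$ items independent of it must be acceptable. By Markov's inequality, each of these events has probability at most $2e^{-2\gamma K}/\tau$. Given $X$, the pair $(g,h)$ is independent of $(I,q_I,q')$. Definition 2.2 therefore gives, for large $K$,

$$\Pr[g(q_I)=h(x_I)]\ge p_1-\xi,\qquad\Pr[g(q')=h(x_I)]\le p:=p_2+\xi.\tag{8}$$

We may assume $p\le1$, since otherwise there is nothing to prove.

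**A fixed query hash** Let $\nu=\rho p^{\rho-1}$. For a fixed map $g$, define

$$V_g(x)=\max_j\Big[\Pr[g(q)=j\mid x]-\nu\Pr[g(q)=j]\Big]_+\in[0,1],$$

where $(q,x)$ is a correlated pair. Let $B_j$ be the set of $x$ for which $V_g(x)>0$ and $j$ is the least maximizer. Put $\phi_j=\Pr[g(q)=j]$, $\psi_j=\Pr[x\in B_j]$ and $P=\sum_j\phi_j\psi_j$.

Note that $1/(1+\alpha')=(1+\rho)/2$. Proposition 4.1 and Hölder's inequality give

$$\sum_j\Pr[g(q)=j,\ x\in B_j]\le\sum_j(\phi_j\psi_j)^{(1+\rho)/2}\le P^\rho\Big(\sum_j\sqrt{\phi_j\psi_j}\Big)^{1-\rho}\le P^\rho .$$

The last step uses Cauchy–Schwarz and the disjointness of the $B_j$. By concavity of $t\mapsto t^\rho$,

$$\mathbb E\,V_g(x)\le P^\rho-\nu P\le p^\rho-\nu p.\tag{9}$$

**Accounting for advice** Fix the seed. At most $2^{N_{\rm adv}}$ maps $g$ are then possible, and the $x_i$ are still independent. By Hoeffding's maximal inequality, the expected maximum over these maps of $\frac1n\sum_iV_g(x_i)-\mathbb EV_g(x)$ is at most $\sqrt{N_{\rm adv}\ln2/(2n)}$.

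Given $X$, $g$ and $h$, each $q_i$ has the conditional law of $q$ given $x=x_i$. So, whatever labels $h$ assigns, (8) and (9) yield

$$p_1-\xi-\nu p\le\mathbb E\Big[\frac1n\sum_iV_g(x_i)\Big]\le p^\rho-\nu p+\sqrt{N_{\rm adv}/n}.$$

Since $p^\rho\le p^{\rho^*(a,b)-\varepsilon}$, the theorem follows. ∎

**Remark** The proof also applies to $C$-approximate orthogonal vectors, $1<C<2$, for which [3] asks for data-dependent lower bounds. There, near means orthogonal, and far means $\|z-y\|_1<(\|z\|_1+\|y\|_1)/C$. Use the Regime I distribution with $a'=0$ and $\mu$ slightly above $1-1/C$. Correlated pairs are orthogonal. Independent pairs are far except with exponentially small probability, because $2\mu(1-\mu)<2\mu/C$. Here $\rho=1-2\mu$, so hashing with bounded advice requires exponent at least $2/C-1$.

### C.8 Proof of Proposition 4.3

**Lower bound** For $N$ divisible by $4$, let $\mathcal U_k$ be the uniform distribution on pairs of $(N/4)$-element subsets of $\{1,\dots,N\}$ whose intersection has size $k$. Klauck's intersection sampling lemma [11, Lemma 5] provides a constant $\gamma_0\in(0,1]$ with this property: if a rectangle $\mathcal R$ has $\mathcal U_0(\mathcal R)\ge2^{-\gamma_0N}$ and $k\le\gamma_0N/2$, then $\mathcal U_k(\mathcal R)\ge2^{-k-1}\mathcal U_0(\mathcal R)$.

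Take $C=8/\gamma_0+5$. We may assume $1-c\le\gamma_0/8$, since otherwise the bound is trivial. Concatenating independent copies of the hash preserves $\rho$. Concatenate the fewest copies for which $\Lambda:=\log_2(1/p_2)\ge1/(1-c)$, where $p_1,p_2$ now refer to the concatenation. Then $\Lambda\ge8$ and $S_0/T\ge C\Lambda$.

Choose a multiple $N$ of $4$ in $[3\Lambda/\gamma_0,\,4\Lambda/\gamma_0]$, and let $k=\lceil2(1-c)N\rceil+1\le\gamma_0N/2$. Put $K'=\lceil S_0/T\rceil\in[N,K]$ and $t=\lfloor K'/N\rfloor\ge\max\{1,K'/(2N)\}$.

Given $z,y\in\{0,1\}^N$, form $(q,x)$ by repeating each coordinate pair $(Tz_i,\,T(1-y_i))$ exactly $t$ times. Pad with pairs $(0,0)$ up to $K'$ coordinates, and then with pairs $(T,0)$ up to $K$ coordinates. Disjoint sets have similarity $K'T\ge S_0$. Sets with intersection size $k$ have similarity $(K'-kt)T\le(cK'-1)T\le cS_0$.

Compose $g$ and $h$ with one uniformly random map into $\lceil1/p_2\rceil$ labels. Near pairs still collide with probability at least $p_1$, and far pairs collide with probability at most $2p_2$. The colliding pairs form at most $2^{\Lambda+1}$ disjoint rectangles. Those of $\mathcal U_0$-measure below $2^{-\gamma_0N}$ have total measure at most $2^{1-2\Lambda}\le p_1/2$. Applying the lemma to the others and taking expectations gives $2p_2\ge2^{-k-2}p_1$. Hence

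$$(1-\rho)\Lambda=\log_2(p_1/p_2)\le k+3\le2(1-c)N+5\le C(1-c)\Lambda .$$

**Upper bound** Choose a coordinate $k$ and a level $t\in[0,T]$ uniformly. Let $z=\mathbf 1[q_k>t]$ and $y=\mathbf 1[x_k\le t]$. With equal probability, use $(g,h)=(z,0)$ or $(g,h)=(z,1+y)$. The collision probability is $\mathbb E[1-zy]/2=\mathrm{sim}(q,x)/(2KT)$. For $b\le1/2$ this gives

$$1-\rho=\frac{\ln(1/c)}{\ln(2/(1-b))}\ge\frac{1-c}{\ln4}.$$

∎
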